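# Sharp conditions and rates for the spectra of superpositions of matrices with separable covariance structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n=\frac1nXX^*$ with $X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2}$, where the $p\times n$ matrices $Z_r$ have independent standardized entries. We determine, up to a squared logarithm, how far the spectral distribution of $S_n$ can be from its deterministic equivalent when the p.s.d. matrices $A_r,B_r$ are arbitrary. For $p\le n$ and entries distributed as $z$, the worst-case Kolmogorov distance has order $\min\{1,\ell\}$, where
$$\ell=\mathbb E\min\Big\{\frac Kp|z|^4,\ \sqrt{\frac np}\,|z|^2\Big\}.$$
All constants are absolute. We assume no commutativity, no bound on norms, traces or $K$, and no moment beyond the second. When $p/n\to c\in(0,\infty)$, the approximation holds for all scaling matrices if and only if Lindeberg's condition holds at the level $\sqrt{n/K}$. This strengthens the main theorem of Hazarika and Paul (2025).

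## 1 Introduction

For a separable data matrix $A^{1/2}ZB^{1/2}$, the limiting spectral distribution (L.S.D.) of the sample covariance was found by Zhang (2006). It was studied further by Paul and Silverstein (2009) and Couillet and Hachem (2014). Separability forces all spatial coordinates to share one temporal pattern. To relax this, Hazarika and Paul (2025) considered
$$X=\sum_{r=1}^KA_r^{1/2}Z_rB_r^{1/2},\qquad S_n=\frac1nXX^*. \tag{1.1}$$
Their main theorem identifies the L.S.D. for fixed $K$ under five conditions:

- **T1:** $p/n\to c\in(0,\infty)$.
- **T2:** The innovations have uniformly bounded moments of order $2+\eta_0$.
- **T3:** The $A_r$ commute, and so do the $B_r$.
- **T4:** The two joint spectral distributions converge to limits $H,G$ with no marginal equal to $\delta_0$.
- **T5:** The normalized traces of the $A_r,B_r$ are bounded.

Commutativity is also assumed by Mei, Wang and Yao (2023) and in the central limit theorem of Hazarika and Paul (2026).

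The closest result without T3 is that of Deitmar (2026). He assumes six moments, bounded operator norms and quantitative non-degeneracy, and approximates resolvent traces with error $n^{\epsilon-1/2}$ at a fixed distance from the real axis. His model lets the components share one innovation matrix, which we do not consider. For Gaussian innovations and fixed $K$, the non-commutative equations appear in Dupuy and Loubaton (2011). Components occupying disjoint sets of columns were treated by Couillet, Debbah and Silverstein (2011) and Wen et al. (2013).

For $K=1$, Kolmogorov rates with identity scaling matrices go back to Bai (1993), and local laws are available for bounded, regular scaling matrices (see Wang and Qin, 2026). On the necessity of Lindeberg's condition for the Marčenko–Pastur law, see Yaskov (2016) and the references there.

We ask what the model (1.1) actually requires. It turns out that nothing need be assumed about the scaling matrices, and that the dimensions, the number of components and the innovation law act through the single number $\ell$. Our upper and lower bounds match up to a squared logarithm for every law with finite variance. For a fixed law and proportional dimensions, the approximation holds for all scaling matrices exactly when $K=o(n)$. For the $t_3$ innovations in the simulations of Hazarika and Paul (2025), the worst-case error is $\sqrt{K/n}$, up to the logarithm.

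Section 2 records the results we quote, and Section 3 defines the deterministic equivalent. Section 4 contains the main result, Theorem 4.1, and the steps of its proof. Section 5 treats special cases. The remaining proofs are in the appendices.

## 2 Some established results

Write $\Im T=(T-T^*)/2i$, and call $T$ *dissipative* if $-\Im T$ is positive definite. The following theorem is due to Helton, Rashidi Far and Speicher (2007). For its last assertion, see Ajanki, Erdős and Krüger (2019, Proposition 2.1).

**Theorem 2.1.** *Let $\mathcal S$ be a linear map on $\mathbb C^{N\times N}$ that preserves positive semi-definiteness and is self-adjoint for the trace inner product. For dissipative $T$, the equation $M=(T-\mathcal S(M))^{-1}$ has exactly one solution with $\Im M>0$. It is the limit of the iterates of the right side started at $iI$. For $T=-\zeta I$, $\zeta\in\mathbb C_+$, it is the Stieltjes transform of a compactly supported p.s.d. matrix-valued measure of total mass $I$.*

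The iterates are holomorphic in $T$ and bounded by $\|(\Im T)^{-1}\|$, so $M$ is holomorphic in $T$.

We use Talagrand's inequality in the form given by Tao (2012, Theorem 2.1.13).

**Theorem 2.2.** *Let $\varphi$ be a convex 1-Lipschitz function of independent complex variables bounded by $B$. Then $\mathbb P(|\varphi-\mathbb E\varphi|\ge sB)\le Ce^{-s^2/C}$ for all $s>0$, with $C$ absolute.*

We also need Nevanlinna's representation. A holomorphic $\phi$ on $\mathbb C_+$ with $\Im\phi\ge0$ has the form
$$\phi(\zeta)=c_1+c_2\zeta+\int\Big(\frac1{\lambda-\zeta}-\frac{\lambda}{1+\lambda^2}\Big)\rho(d\lambda),\qquad c_1\in\mathbb R,\quad c_2\ge0,\quad\rho\ge0.$$
For $0<y\le1$ this gives $|\Re\phi(iy)-\Re\phi(i)|\le\int\frac{|\lambda|}{\lambda^2+y^2}\frac{\rho(d\lambda)}{1+\lambda^2}$. Hence
$$\int_0^1|\Re\phi(iy)-\Re\phi(i)|\,dy\le\frac\pi2\,\Im\phi(i). \tag{2.1}$$

## 3 Model and preliminaries

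Throughout, $C$ denotes an absolute constant, and $x\lesssim y$ means $x\le Cy$. We write $[K]=\{1,\dots,K\}$, $c_n=p/n$ and $N=p+n$. The empirical spectral distribution function of $S_n$ is $F^{S_n}$. For $e=(r,i,j)$, $z_e$ is the $(i,j)$ entry of $Z_r$.

Indices $\alpha\in[2K]$ are paired by $\bar r=r+K$ and $\overline{r+K}=r$, for $r\in[K]$. Put
$$U_r=\begin{pmatrix}A_r^{1/2}\\0\end{pmatrix},\qquad U_{\bar r}=\begin{pmatrix}0\\n^{-1/2}B_r^{1/2}\end{pmatrix},\qquad \Sigma_\alpha=U_\alpha U_\alpha^*\in\mathbb C^{N\times N}.$$
Let $u_{\alpha i}$ be the columns of $U_\alpha$, and define
$$\Sigma(w)=\sum_\alpha w_\alpha\Sigma_\alpha,\qquad \mathcal S(M)=\sum_\alpha \operatorname{tr}(\Sigma_{\bar\alpha}M)\Sigma_\alpha,\qquad \mathcal H(\xi)=\sum_{e=(r,i,j)}\big(\xi_eu_{ri}u_{\bar rj}^*+\bar\xi_eu_{\bar rj}u_{ri}^*\big).$$
At $\xi_e=z_e$, the positive eigenvalues of $\mathcal H$ are the square roots of those of $S_n$.

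**Lemma 3.1 (Deterministic equivalent).** *For arbitrary p.s.d. $A_r,B_r$, the system*
$$h_r=-\frac1{pz}\operatorname{tr}A_r\Big(I+\sum_sg_sA_s\Big)^{-1},\qquad g_r=-\frac1{nz}\operatorname{tr}B_r\Big(I+c_n\sum_sh_sB_s\Big)^{-1} \tag{3.1}$$
*has a unique solution $(h_r(z),g_r(z))_{r\in[K]}$ among Stieltjes transforms of finite measures on $\mathbb R_+$. The function $-\frac1{pz}\operatorname{tr}(I+\sum_sg_sA_s)^{-1}$ is the Stieltjes transform of a probability distribution $F_n$ on $\mathbb R_+$.*

Under T3, these are the equations of Hazarika and Paul (2025), written for the empirical joint spectral distributions.

**Definition 3.1.** For dissipative $T$, let $\Phi(T)=\operatorname{tr}\log T$, with the principal logarithm. For $t\in[0,1]$, let $M=(T-t\mathcal S(M))^{-1}$ be as in Theorem 2.1, and put
$$m_\alpha=\operatorname{tr}\Sigma_\alpha M,\qquad \Psi_t(T)=\Phi(T-t\mathcal S(M))+t\sum_{r=1}^Km_rm_{\bar r}.$$

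**Lemma 3.2.** *We have*
$$d\Psi_t(T)=\operatorname{tr}(M\,dT)-\sum_rm_rm_{\bar r}\,dt,\qquad t\sum_r\Im m_r\,\Im m_{\bar r}\le p. \tag{3.2}$$
*If $x_0>0$ and both $F^{S_n}$ and $F_n$ are continuous at $x_0^2$, then, with $T_0=-(x_0+i\delta)I$,*
$$\lim_{\delta\downarrow0}\Im\big[\Phi(T_0+\mathcal H(z))-\Psi_1(T_0)\big]=\pi p\,\big(F_n-F^{S_n}\big)(x_0^2). \tag{3.3}$$

Both lemmas are proved in Appendix A.

## 4 The spectral distribution under arbitrary scaling matrices

**Theorem 4.1.** *Let $2\le p\le n$ and $K\ge1$. Suppose that:*

- **N1.** *The $z_e$ are independent real or complex variables with $\mathbb Ez_e=0$ and $\mathbb E|z_e|^2=1$.*
- **N2.** *The $A_r,B_r$ are non-random p.s.d. matrices.*

*Put*
$$\ell=\max_e\,\mathbb E\min\Big\{\frac Kp|z_e|^4,\ \sqrt{\frac np}\,|z_e|^2\Big\}.$$
*There is an absolute constant $C$ with the following properties.*

1. *For every $s>0$,*
$$\mathbb P\Big(\|F^{S_n}-F_n\|_\infty>C\ell\log^2\Big(2+\frac n{p\ell}\Big)+\frac{Cs}p\Big)\le e^{-s}.$$
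2. *If the $z_e$ are identically distributed, there are diagonal scaling matrices for which*
$$\|\mathbb EF^{S_n}-F_n\|_\infty\ge C^{-1}\min\{1,\ell\}.$$

**Remark 4.1.** If $p>n$, apply the theorem to $\sqrt{c_n}X^*$. This exchanges the two blocks of $\mathcal H$ and leaves the left side of (3.3) unchanged. Random scaling matrices independent of the innovations are covered by conditioning.

**Corollary 4.1 (Necessary and sufficient condition).** *Assume N1, let $p/n\to c\in(0,\infty)$, and let $K$ depend on $n$. Suppose that*
$$\max_e\,\mathbb E\big[|z_e|^2\,\mathbf 1\{|z_e|>\epsilon\sqrt{n/K}\}\big]\to0\quad\text{for every }\epsilon>0. \tag{4.1}$$
*Then $\|F^{S_n}-F_n\|_\infty\to0$ a.s. for every sequence of scaling matrices.*

*If the $z_e$ are identically distributed for each $n$, then (4.1) is also necessary, even for convergence in probability with diagonal scaling matrices. If their law does not depend on $n$, then (4.1) is equivalent to $K=o(n)$.*

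*Proof.* After Remark 4.1 if needed, $\ell$ is comparable to $\max_e\mathbb E[|z_e|^2\min\{1,K|z_e|^2/n\}]$. This tends to zero exactly when (4.1) holds. Sufficiency follows from part 1 with $s=\sqrt p$ and the Borel–Cantelli lemma. Necessity follows from part 2 and bounded convergence. ∎

**Remark 4.2.** We do not claim that the power of the logarithm is optimal. For unbounded $n/p$, the theorem locates the threshold for convergence only up to this factor.

### 4.1 Sketch of the proof

We compare $\Phi$ with $\Psi_t$ while the variance $t$ of the innovations grows from $0$ to $1$. The spectral parameter is replaced by $2K$ parameters, one for each scaling matrix. An exponential moment of $\Phi-\Psi_t$ is then bounded by a maximum principle. At a maximum, the first-order condition compares the resolvent traces with the $m_\alpha$, and the second-order condition bounds their variances. No stability estimate for (3.1) is needed.

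Several ingredients are borrowed. Varying the variance together with the spectral parameter is the method of characteristics (Huang and Landon, 2019; von Soosten and Warzel, 2019). Comparison at a maximum is standard for Hamilton–Jacobi equations (Crandall and Lions, 1983). The entrywise expansion is of Lindeberg type (Chatterjee, 2006). Bounding resolvent entries through lower tails of quadratic forms follows Erdős, Schlein and Yau (2010). Lemma B.2 is a variant of a small ball estimate of Rudelson and Vershynin (2013).

Part 1 is trivial for $\ell>1/100$. We therefore assume $\ell\le1/100$ in its proof, and set
$$\mu=\frac{p\ell}K,\qquad R=\frac N{p\ell^2},\qquad L=\log R>2.$$
Splitting according to which term attains the minimum in $\ell$ gives events $\mathcal A_e$ with
$$\mathbb E|z_e|^4\mathbf 1_{\mathcal A_e}\le\mu,\qquad \mathbb E|z_e|^2\mathbf 1_{\mathcal A_e^c}\le\ell\sqrt{c_n}. \tag{4.2}$$
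In particular $1\le\sqrt\mu+\ell$, so $\mu\ge1/2$ and $p\ell\ge1/2$. Fix $x_0,\delta>0$ and put $T_0=-(x_0+i\delta)I$.

**Lemma 4.1 (Choice of regularization).** *There is $\eta\in(0,\infty)^{2K}$ such that*

- (a) $\operatorname{tr}\Sigma_\alpha(\delta I+\Sigma(\eta))^{-1}\le R\eta_{\bar\alpha}$ *for all $\alpha$;*
- (b) $\eta_\alpha\eta_{\bar\alpha}\ge\mu\ell$ *for all $\alpha$;*
- (c) $\sum_\alpha\eta_\alpha\Im m_\alpha\le4p\ell$, *where $m_\alpha$ is evaluated at $t=1$ and $T=T_0-3i\Sigma(\eta)$.*

*Proof.* For any $\eta$, put
$$\pi_\alpha=\eta_\alpha\operatorname{tr}\Sigma_\alpha(\delta I+\Sigma(\eta))^{-1},\qquad y_\alpha=y_{\bar\alpha}=(N/K+\pi_\alpha+\pi_{\bar\alpha})/R.$$
Then $\sum_\alpha\pi_\alpha\le N$, so $\sum_{r\le K}y_r\le2p\ell^2$. Also $0\le\Im m_\alpha\le\operatorname{tr}\Sigma_\alpha/\delta$. By (3.2), there is $\epsilon>0$ such that $\sum_r(\Im m_r+\epsilon)(\Im m_{\bar r}+\epsilon)\le2p$ for all $\eta$.

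The continuous map
$$\eta\mapsto\Big(\big[y_\alpha(\Im m_{\bar\alpha}+\epsilon)/(\Im m_\alpha+\epsilon)\big]^{1/2}\Big)_\alpha$$
takes values in a compact box in $(0,\infty)^{2K}$. By Brouwer's theorem it has a fixed point. There $\eta_\alpha\eta_{\bar\alpha}=y_\alpha$, which gives (a) and (b). The sum in (c) is at most $2\sum_r[y_r(\Im m_r+\epsilon)(\Im m_{\bar r}+\epsilon)]^{1/2}$, and Cauchy–Schwarz gives (c). ∎

### 4.2 Interpolation and exponential moments

For $t\in(\tau,2\tau]$ with $\tau\in\{1/2,1/4,\dots\}$, let $\xi_e=\sqrt{s_e}z_e$. The $s_e$ are independent of each other and of the innovations. They equal $2\tau$ with probability $(t-\tau)/\tau$, and $\tau$ otherwise. At $t=0$, let $\xi=0$. The law of $\xi$ is continuous in $t$, we have $\mathbb E|\xi_e|^2=t$, and $\xi=z$ at $t=1$.

Fix $\eta$ from Lemma 4.1. For $w\in\mathbb C_+^{2K}$ and $v=\Im w$, define
$$T(w)=T_0-\Sigma(i\eta+w),\qquad \Lambda=\delta I+\Sigma(\eta+v)=\Lambda_1\oplus\Lambda_2,$$
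$$Q=(T(w)+\mathcal H(\xi))^{-1},\qquad q_\alpha=\operatorname{tr}\Sigma_\alpha Q,\qquad \kappa_\alpha=\operatorname{tr}\Sigma_\alpha\Lambda^{-1}.$$
Here $\Lambda_1$ is $p\times p$. Let $a$ be one of the four numbers $\pm L^{-1}\pm i$, and put
$$f=\exp\Re\big[a\,\Phi(T(w)+\mathcal H(\xi))\big],\qquad \langle Y\rangle=\mathbb E[fY]/\mathbb Ef.$$

Errors will be measured by the gradient of the concave function
$$\mathcal B(v)=\mu L\sum_\alpha\log v_\alpha+\ell\log\det\Lambda_1+\ell c_n\log\det\Lambda_2.$$
The first term accounts for the truncated fourth moment in (4.2), and the other two for the tails. The partial derivatives are
$$\mathcal B_r=\mu L/v_r+\ell\kappa_r,\qquad \mathcal B_{\bar r}=\mu L/v_{\bar r}+\ell c_n\kappa_{\bar r}.$$
Since $\Sigma(v)\le\Lambda$, they satisfy
$$\sum_\alpha v_\alpha\mathcal B_\alpha\le\Omega:=4p\ell L,\qquad -\partial_{v_\alpha}\mathcal B_\alpha\le\frac{\mathcal B_\alpha}{v_\alpha}\le\frac{2\mathcal B_\alpha^2}L. \tag{4.3}$$

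**Theorem 4.2 (Differential inequality).** *There is an absolute $C_1$ such that, for all $t\in(0,1]$ and $w\in\mathbb C_+^{2K}$, the left derivative in $t$ satisfies*
$$\partial_t\log\mathbb Ef\le-\Re\Big[a\sum_r\langle q_rq_{\bar r}\rangle\Big]+C_1\sum_\alpha\mathcal B_\alpha\langle\Im q_{\bar\alpha}\rangle+C_1p\ell.$$

**Theorem 4.3 (Exponential moment).** *If $\eta\le\Im w\le3\eta$ coordinatewise, then*
$$\mathbb E\exp\big|\Im[\Phi(T(w)+\mathcal H(z))-\Psi_1(T(w))]\big|\le\exp(Cp\ell L^2).$$

These theorems are proved in Appendices B and C.

### 4.3 Proof of Theorem 4.1

Part 2 is proved in Appendix D. For part 1, put
$$T_\zeta=T_0-3\zeta\Sigma(\eta),\qquad D(\zeta)=\Phi(T_\zeta+\mathcal H(z))-\Psi_1(T_\zeta).$$
The function $D$ is holomorphic near the closed upper half-plane. By (3.2), $D'=\phi_0-\phi_1$, where $\phi_0=3\sum\eta_\alpha m_\alpha$ and $\phi_1=3\sum\eta_\alpha q_\alpha$ are evaluated at $T_\zeta$. Both have non-negative imaginary part, and $\Im\phi_0(i)\le12p\ell$ by Lemma 4.1(c).

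We have $\Im D(i)-\Im D(0)=\int_0^1\Re D'(iy)\,dy$. Apply (2.1) to $\phi_0$ and $\phi_1$, and use $\Im\phi_1(i)\le\Im\phi_0(i)+|D'(i)|$. This gives
$$|\Im D(0)|\le|\Im D(i)|+(1+\pi/2)|D'(i)|+12\pi p\ell.$$

Let $Y$ be the average of $|\Im D|$ over the circle $|\zeta-i|=1/3$. Then $|\Im D(i)|\le Y$ and $|D'(i)|\le6Y$. On this circle $T_\zeta=T(w)$ with $w=(3\zeta-i)\eta$, so Theorem 4.3 applies. By Jensen's inequality,
$$\mathbb E\exp(|\Im D(0)|/17)\le\exp(Cp\ell L^2).$$

The variable $D(0)$ does not involve $\eta$. Let $\delta\downarrow0$. By (3.3) and Fatou's lemma,
$$\mathbb E\exp\big(p|F^{S_n}(x)-F_n(x)|/6\big)\le\exp(Cp\ell L^2)$$
for all but countably many $x>0$. Another application of Fatou's lemma extends this to every $x\ge0$ and to left limits.

Take $J=\lceil1/\ell\rceil$. By monotonicity, $\|F^{S_n}-F_n\|_\infty$ is at most $1/J$ plus the largest discrepancy at the $j/J$-quantiles of $F_n$, $1\le j<J$, including left limits. Markov's inequality and a union bound finish the proof, because $\log(2J)\lesssim p\ell L^2$ and $L\lesssim\log(2+n/(p\ell))$. ∎

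## 5 A few special cases

The first case gives the rate under T2.

**Corollary 5.1.** *In Theorem 4.1, suppose $\max_e\mathbb E|z_e|^{\gamma}\le M_\gamma$ for some $2<\gamma\le4$. Then*
$$\ell\le M_\gamma\,(K/p)^{\gamma/2-1}(n/p)^{1-\gamma/4}.$$
*Suppose instead that $K\le p$ and the $z_e$ have a fixed law with $\mathbb P(|z|>x)\asymp x^{-\gamma}$ as $x\to\infty$, where $2<\gamma<4$. Then $\ell\asymp(K/p)^{\gamma/2-1}(n/p)^{1-\gamma/4}$, with constants depending on the law.*

*Proof.* For the first claim, use $\min\{x,y\}\le x^{\gamma/2-1}y^{2-\gamma/2}$. For the second, split the expectation at $|z|^2=\sqrt{pn}/K$. ∎

For standardized $t_3$ innovations this gives $\ell\asymp(K^2n/p^3)^{1/4}$. The uniform approximation therefore breaks down once $K^2n$ reaches order $p^3$.

The second case recovers the L.S.D. of Hazarika and Paul (2025), with T2 weakened and T5 removed.

**Corollary 5.2.** *Let $K$ be fixed. Assume N1, N2, T1, T3, T4 and (4.1). Then $F^{S_n}$ converges weakly a.s. to a probability distribution $F$. For $x>0$, its Stieltjes transform is*
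$$s_F(-x)=\int\frac{dH(\lambda)}{x(1+\lambda^Tg)},$$
*where $(h,g)$ is the unique solution in $(0,\infty)^{2K}$ of*
$$h=\int\frac{\lambda\,dH(\lambda)}{x(1+\lambda^Tg)},\qquad g=\int\frac{\theta\,dG(\theta)}{x(1+c\theta^Th)}. \tag{5.1}$$

*Proof.* By Corollary 4.1, it suffices to prove that $F_n\to F$.

Truncating the eigenvalues of the scaling matrices at a large level changes $X$ by a matrix whose rank is a small fraction of $p$. After truncation, $\mathbb E\operatorname{tr}S_n/p$ is bounded. Hence $\mathbb EF^{S_n}$ is tight, and so is $F_n$.

At $z=-x$, the solution of (3.1) is non-negative and satisfies (5.1) with $c_n$ and the empirical joint distributions $H_n,G_n$. For $I\subset[K]$, it follows that
$$\int\frac{\sum_{I}\lambda_rg_r}{1+\lambda^Tg}\,dH_n=x\sum_Ih_rg_r=\int\frac{\sum_I\theta_rh_r}{1+c_n\theta^Th}\,dG_n.$$
Pass to a subsequence on which every coordinate converges in $[0,\infty]$. Suppose $I=\{r:h_r\to\infty\}$ is non-empty. Since $xh_rg_r\le1$, we have $g_r\to0$ on $I$, and the left side tends to zero by tightness. The right side stays bounded away from zero, since no marginal of $G$ is $\delta_0$. This is a contradiction, so $h$ has a finite limit. By symmetry, so does $g$.

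These limits are positive, by the equations and T4. The integrands therefore converge uniformly to bounded continuous functions, and the limits solve (5.1).

Finally, suppose two positive solutions differ. Let $\varrho>1$ be the largest ratio, in either order, of corresponding coordinates. The corresponding denominators in (5.1) have ratios strictly below $\varrho$. Hence so do all coordinates, which is a contradiction. Thus the Stieltjes transforms converge on the negative axis, which identifies the limit. ∎

## Appendix A. Some basic results

In R1–R3, $T$ is dissipative, $\Lambda=-\Im T$, $Q=T^{-1}$ and $|u|_\Lambda^2=u^*\Lambda^{-1}u$.

**R1.** We have $\Im Q=Q^*\Lambda Q=Q\Lambda Q^*$ and $\|\Lambda^{1/2}Q\Lambda^{1/2}\|\le1$. Hence
$$\Im Q\le\Lambda^{-1},\qquad |u^*Qu|\le|u|_\Lambda(\Im u^*Qu)^{1/2}\le|u|_\Lambda^2.$$

**R2.** The difference $\Phi(T+uy^*+yu^*)-\Phi(T)$ has imaginary part at most $2\pi$, and real part at most $2\log(1+2|u|_\Lambda|y|_\Lambda)$, in absolute value.

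Indeed, a Hermitian rank-one perturbation multiplies the determinant by a number that stays in a half-plane, which gives the first bound. The matrix $Q(uy^*+yu^*)$ has at most two non-zero eigenvalues, each bounded by $2|u|_\Lambda|y|_\Lambda$. This bounds the real part from above, and exchanging the two matrices bounds it from below.

**R3.** Put $\beta=u'^*Qu$, $\beta'=u^*Qu'$ and $b=(u^*Qu)(u'^*Qu')$. Adding $huu'^*+\bar hu'u^*$ to $T$ multiplies $\det T$ by
$$d=1+h\beta+\bar h\beta'+|h|^2(\beta\beta'-b).$$
By Woodbury's formula, it changes $(\beta,\beta',b)$ to
$$\Big(\frac{\beta+\bar h(\beta\beta'-b)}d,\ \frac{\beta'+h(\beta\beta'-b)}d,\ \frac b{d^2}\Big).$$

**R4.** Let $\Upsilon(x)=\min\{|x|,|x|^2\}$. Then
$$\Upsilon(xy)\le(|x|+|x|^2)\Upsilon(y),\qquad \Upsilon(x+y)\le4\Upsilon(x)+4\Upsilon(y).$$
A convex function lies between $\Upsilon$ and $2\Upsilon$, so $\Upsilon(\mathbb EY)\le2\mathbb E\Upsilon(Y)$. For independent centered $Y_j$, we have $\mathbb E\Upsilon(\sum Y_j)\lesssim\sum\mathbb E\Upsilon(Y_j)$. To see this, split $Y_j$ at $|Y_j|=1$, center both parts, and bound their sums in $L^2$ and $L^1$ respectively.

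*Proof of Lemma 3.1.* Let $M(\zeta)$ be the solution at $t=1$, $T=-\zeta I$. It is block diagonal, $M=M_1\oplus M_2$, because $\mathcal S(M)$ is. By uniqueness, $M(\zeta)=-M(-\bar\zeta)^*$, so its representing measure $V$ is symmetric. Thus
$$M(\zeta)/\zeta=\int(\lambda^2-\zeta^2)^{-1}V(d\lambda).$$
The substitution $z=\zeta^2$, $m_r=p\zeta h_r$, $m_{\bar r}=\zeta g_r$ turns the equation for $M$ into (3.1). It also identifies $F_n$ as the image of $p^{-1}\operatorname{tr}V_1$ under squaring, where $V_1$ is the first block of $V$.

Conversely, Stieltjes transforms of measures on $\mathbb R_+$ give $\Im m_\alpha\ge0$ under this substitution. If they solve (3.1), then $(-\zeta I-\sum m_{\bar\alpha}\Sigma_\alpha)^{-1}$ is the solution in Theorem 2.1. This proves uniqueness. ∎

*Proof of Lemma 3.2.* For $t>0$, we have $M(t,T)=t^{-1/2}M(1,t^{-1/2}T)$, so $M$ is smooth. It is continuous at $t=0$ because it is bounded. When $\Psi_t$ is differentiated, the terms containing $dm_\alpha$ cancel, which gives the first part of (3.2).

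The matrix $\Lambda'=t\sum_{r\le K}(\Im m_{\bar r})\Sigma_r$ has rank at most $p$, and $\Lambda'\le-\Im(M^{-1})$. By R1, $\operatorname{tr}\Lambda'\Im M\le p$. This is the second part.

Let $\nu=\operatorname{tr}V$. Then $\Psi_1(-\zeta I)=\int\log(\lambda-\zeta)\,\nu(d\lambda)$, since the derivatives agree and the difference vanishes as $\zeta\to i\infty$. The equation for $M$ gives
$$-\zeta\operatorname{tr}M_1-p=\sum_rm_rm_{\bar r}=-\zeta\operatorname{tr}M_2-n.$$
So the traces of the two blocks of $V$ agree away from zero, and $\nu((x_0,\infty))=p(1-F_n(x_0^2))$. The eigenvalue counting measure of $\mathcal H(z)$ satisfies the same identity with $F^{S_n}$. Both measures have mass $N$, and $\Im\log(\lambda-x_0-i\delta)\to-\pi\mathbf 1\{\lambda<x_0\}$ for $\lambda\ne x_0$. This proves (3.3). ∎

## Appendix B. Proof of Theorem 4.2

For $e=(r,i,j)$, let $\beta,\beta',b$ be as in R3, with $u=u_{ri}$, $u'=u_{\bar rj}$ and the matrix $Q$ of Section 4.2. Put $\sigma_e=|u|_\Lambda|u'|_\Lambda$. We have $|u_{\alpha i}|_\Lambda^2\le1/\eta_\alpha$ and $\kappa_{\bar\alpha}\le R\eta_\alpha$. Therefore
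$$|b|\le\sigma_e^2\le R,\qquad \sum_e\sigma_e^2=\sum_r\kappa_r\kappa_{\bar r}\le Rp. \tag{B.1}$$

By R2, adding $uy^*+yu^*$ multiplies or divides $f$ by at most
$$e^{2\pi}(1+2|u|_\Lambda|y|_\Lambda)^{2/L}\lesssim1+|u|_\Lambda|y|_\Lambda/R. \tag{B.2}$$

Define $\psi_e(x)=\mathbb E\Upsilon(x|z_e|^2)$ and
$$\mathcal E_e=t|\beta|^2+t|\beta'|^2+\psi_e(t|b|)+t\sigma_e^2/R^2.$$
By R4, $\Upsilon(x)\le2\psi_e(x)$. In particular, $t|b|\le1+2\mathcal E_e$.

**Lemma B.1.** *Condition on all entries of $\xi$ other than $\xi_e$, and regard $f,b,\mathcal E_e$ as functions of that entry. For $t\in(\tau,2\tau]$,*
$$\frac1\tau\mathbb E\big[f(\sqrt{2\tau}z_e)-f(\sqrt\tau z_e)\big]+\mathbb E\big[f(\xi_e)\Re(ab(\xi_e))\big]\lesssim\frac1t\mathbb E\big[f(\xi_e)\mathcal E_e(\xi_e)\big].$$

*Proof.* We drop the index $e$. Put $\omega=|\beta|^2+|\beta'|^2+|b|$, and let $c_0$ be a small absolute constant. The event $\mathcal T=\{|\xi|\le2\sqrt t\}$ has probability at least $3/4$. By (B.1) and (B.2), $f(\xi)\gtrsim f(0)$ on $\mathcal T$. Let $h$ denote any of $\sqrt\tau z$, $\sqrt{2\tau}z$ and $\xi$. Then $|h|^2\le2t|z|^2$ and $\mathbb Ef(h)\lesssim f(0)$.

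*Case 1: $t\omega(0)>c_0$.* On $\mathcal T$ we have $t\omega(\xi)\gtrsim1$. Indeed, if $t\omega(\xi)$ were sufficiently small, R3 with increment $-\xi$ would give $\omega(0)\lesssim\omega(\xi)$, a contradiction. Thus $\mathcal E(\xi)\gtrsim1$ on $\mathcal T$, and $f(0)\lesssim\mathbb E[f(\xi)\mathcal E(\xi)]$. The claim follows from $\mathbb Ef(h)\lesssim f(0)$ and $t|b|\le1+2\mathcal E$.

*Case 2: $t\omega(0)\le c_0$.* Quantities written without an argument are now evaluated at $0$. Put
$$\rho(h)=|h|^2(|\beta|^2+|\beta'|^2)+\Upsilon(|h|^2b)+|h|^2\sigma^2/R^2,$$
so that $\mathbb E\rho(h)\lesssim\mathcal E(0)$. We claim that
$$\big|f(h)/f(0)-1-\Re[a(h\beta+\bar h\beta'-|h|^2b)]\big|\lesssim\rho(h), \tag{B.3}$$
$$t\,|f(h)b(h)-f(0)b|\lesssim f(0)\big(\rho(h)+\mathcal E(0)\big)+f(h)\mathcal E(h). \tag{B.4}$$

Suppose first that $|h|^2\omega\le c_0$. In R3 we then have $|d-1|\le1/2$ along the segment from $0$ to $h$, and $|d-1|^2\lesssim\rho(h)$. Expanding $f(h)/f(0)=\exp\Re(a\log d)$ gives (B.3). Since $b(h)=b/d^2$, the left side of (B.4) is at most
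$$Cf(0)\,t|b|\,|d-1|\lesssim f(0)\big(t^2|b|^2+\rho(h)\big).$$
This gives (B.4), because $t^2|b|^2\le2\mathcal E(0)$.

Suppose next that $|h|^2\omega>c_0$. Then $1+|h|^2\omega\lesssim\rho(h)$, and $f(h)\lesssim f(0)\rho(h)$ by (B.2). Both claims follow by bounding each term separately, using $t|b|\le1$ and $t|b(h)|\le1+2\mathcal E(h)$.

Take expectations in (B.3) and (B.4). The two terms on the left side of the lemma have leading parts $-f(0)\Re(ab)$ and $f(0)\Re(ab)$, which cancel. The remainder is at most $Ct^{-1}\big(f(0)\mathcal E(0)+\mathbb E[f(\xi)\mathcal E(\xi)]\big)$.

Finally, on $\mathcal T$, R3 gives $|b(\xi)|\asymp|b|$ and
$$t|\beta|^2+t|\beta'|^2\lesssim t|\beta(\xi)|^2+t|\beta'(\xi)|^2+t^2|b|^2+t^2|\beta\beta'|^2.$$
The last term is at most $c_0t|\beta|^2$ and can be absorbed on the left. Hence $\mathcal E(0)\lesssim\mathcal E(\xi)$ on $\mathcal T$, and $f(0)\mathcal E(0)\lesssim\mathbb E[f(\xi)\mathcal E(\xi)]$. ∎

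The derivative $\partial_t\mathbb Ef$ is the sum over $e$ of the expectations of the first terms in Lemma B.1. Also $\sum_{i,j}b=q_rq_{\bar r}$. Therefore
$$\partial_t\log\mathbb Ef\le-\Re\Big[a\sum_r\langle q_rq_{\bar r}\rangle\Big]+\frac Ct\sum_e\langle\mathcal E_e\rangle. \tag{B.5}$$
Two more lemmas are needed to bound the last sum. Let $\operatorname{dist}_k(\Gamma)$ be the Frobenius distance from $\Gamma$ to the matrices of rank at most $k$.

**Lemma B.2.** *Let $\mathbf x$ be a vector of distinct entries of $\xi/\sqrt t$, or of their conjugates. For non-random $\Gamma$ and $y$, and $k\ge1$,*
$$\mathbb P\big(\|\Gamma\mathbf x-y\|<\operatorname{dist}_k(\Gamma)/6\big)\le Ce^{-k/(C\mu)}.$$

*Proof.* We may assume that $\operatorname{rank}\Gamma>k$ and that $k/\mu$ is large. Multiply $\Gamma$ and $y$ on the left by the contraction that lowers the top $k$ singular values of $\Gamma$ to the $k$th, and rescale. It then suffices to bound $\mathbb P(\|\Gamma\mathbf x-y\|<\|\Gamma\|_F/6)$ when $\|\Gamma\|=1$ and $\|\Gamma\|_F^2\ge k$.

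Let $B=10\sqrt\mu$ and $J=\{j:|\mathbf x_j|\le B\}$. By (4.2), $\mathbb E|\mathbf x_j|^2\mathbf 1\{j\notin J\}\le1/10$. Hence $\mathbb P(j\in J)\ge9/10$, and the variance of $\mathbf x_j$ given $j\in J$ is at least $1/2$. The columns of $\Gamma$ have norm at most one. By Chernoff's inequality, those indexed by $J$ carry at least half of $\|\Gamma\|_F^2$, except with probability $e^{-k/C}$.

Condition on such a $J$ and on the coordinates outside it. The convex 1-Lipschitz function $\varphi=\|\Gamma\mathbf x-y\|$ has $\mathbb E\varphi^2\ge\|\Gamma\|_F^2/4$. Theorem 2.2 gives $\operatorname{Var}\varphi\lesssim\mu$, so $\mathbb E\varphi\ge\|\Gamma\|_F/3$. A second application of that theorem finishes the proof. ∎

Put $x_{\alpha i}=u_{\alpha i}^*Qu_{\alpha i}$ and $d_\alpha=\operatorname{dist}_{k+1}(\Lambda^{1/2}QU_\alpha)$. Call $(\alpha,i)$ *regular* if
$$t\,|x_{\alpha i}|^2d_{\bar\alpha}^2\le36\,\Im x_{\alpha i}.$$

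**Lemma B.3.** *There is an integer $1\le k\lesssim\mu L$ such that $\langle\mathbf 1\{(\alpha,i)\text{ is not regular}\}\rangle\le R^{-2}$ for all $(\alpha,i)$.*

*Proof.* We may assume $u=u_{\alpha i}\ne0$. Write $Q^{-1}=T'+uy^*+yu^*$ with $y=\sqrt t\,U_{\bar\alpha}\mathbf x$. Here $\mathbf x$ is the conjugated row, or the column, of $\xi/\sqrt t$ attached to $(\alpha,i)$. Condition on the other entries, which determine $T'$.

The matrix $\tilde Q=Q-Quu^*Q/x_{\alpha i}$ is the inverse of the compression of $Q^{-1}$ to $u^\perp$, extended by zero. It therefore does not depend on $\mathbf x$. With $\hat u=u/\|u\|^2$, we have
$$Qu/x_{\alpha i}=\hat u-\tilde QQ^{-1}\hat u=(\hat u-\tilde QT'\hat u)-\sqrt t\,\tilde QU_{\bar\alpha}\mathbf x.$$
By R1, $\|\Lambda^{1/2}Qu/x_{\alpha i}\|^2=\Im x_{\alpha i}/|x_{\alpha i}|^2$. Since $Q-\tilde Q$ has rank one, $\operatorname{dist}_k(\Lambda^{1/2}\tilde QU_{\bar\alpha})\ge d_{\bar\alpha}$. Lemma B.2 now bounds the conditional probability of irregularity by $Ce^{-k/(C\mu)}$.

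Let $f_0$ be the value of $f$ at $\mathbf x=0$. Since $\mathbb E|u|_\Lambda^2|y|_\Lambda^2\le R$, (B.2) gives the conditional bounds $\mathbb Ef^2\lesssim f_0^2$ and $\mathbb Ef\gtrsim f_0$. By Cauchy–Schwarz, the probability under $\langle\cdot\rangle$ is at most $Ce^{-k/(C\mu)}$, with a larger $C$. Take $k$ to be a large multiple of $\mu L$, rounded up. ∎

*Proof of Theorem 4.2.* By (4.2) and $\psi_e(x)\le x$,
$$\mathcal E_e/t\le|\beta|^2+|\beta'|^2+\ell\sqrt{c_n}\,|b|+\min\{\mu t|b|^2,|b|\}+\sigma_e^2/R^2.$$
We sum these terms in turn, first for fixed $r$.

Since $v_{\bar r}\Sigma_{\bar r}\le\Lambda$, R1 gives
$$\sum_{i,j}(|\beta|^2+|\beta'|^2)=\operatorname{tr}\Sigma_r(Q^*\Sigma_{\bar r}Q+Q\Sigma_{\bar r}Q^*)\le2\Im q_r/v_{\bar r}.$$

By R1 and Cauchy–Schwarz, $\sum_i|x_{\alpha i}|\le(\kappa_\alpha\Im q_\alpha)^{1/2}$. Hence
$$\ell\sqrt{c_n}\sum_{i,j}|b|\le\ell\kappa_r\Im q_{\bar r}+\ell c_n\kappa_{\bar r}\Im q_r.$$

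For the minimum, split $\Lambda^{1/2}QU_\alpha$ into its best approximation of rank $k+1$ and a remainder. Multiply both parts on the left by $U_\alpha^*\Lambda^{-1/2}$, whose norm is at most $v_\alpha^{-1/2}$, and take diagonals. We have $\|\Lambda^{1/2}QU_\alpha\|_F^2=\Im q_\alpha$, and the absolute diagonal sum of a matrix is at most its nuclear norm. So we obtain $x_{\alpha i}=x'_{\alpha i}+x''_{\alpha i}$ with
$$\Big(\sum_i|x'_{\alpha i}|\Big)^2\le\frac{(k+1)\Im q_\alpha}{v_\alpha},\qquad \sum_i|x''_{\alpha i}|^2\le\frac{d_\alpha^2}{v_\alpha}.$$
Each $|x_{\alpha i}|$ is at most twice $|x'_{\alpha i}|$ or twice $|x''_{\alpha i}|$. Therefore
$$\min\{\mu t|b|^2,|b|\}\le4\mu t|x_{ri}x''_{\bar rj}|^2+4\mu t|x''_{ri}x_{\bar rj}|^2+4|x'_{ri}x'_{\bar rj}|.$$
The sum of the right side over regular $(r,i)$ and $(\bar r,j)$ is at most
$$C(\mu+k)\Big(\frac{\Im q_r}{v_{\bar r}}+\frac{\Im q_{\bar r}}{v_r}\Big).$$

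After summation over $r$, all three bounds are at most $C\sum_\alpha\mathcal B_\alpha\Im q_{\bar\alpha}$. By (B.1) and Lemma B.3, the irregular pairs and the terms $\sigma_e^2/R^2$ contribute at most $3p/R\le3p\ell$ under $\langle\cdot\rangle$. Insert these estimates in (B.5). ∎

## Appendix C. Proof of Theorem 4.3

Let
$$W(t,w)=\log\mathbb Ef-\Re[a\Psi_t(T(w))],\qquad v^*=R\eta,\qquad \mathcal B_\alpha^*=\mathcal B_\alpha(v^*).$$
By R1 and Lemma 4.1(a) and (b),
$$|q_\alpha|\le v^*_{\bar\alpha},\qquad |m_\alpha|\le v^*_{\bar\alpha},\qquad \mathcal B^*_\alpha\le\frac{\mu L}{R\eta_\alpha}+v^*_{\bar\alpha}\le2v^*_{\bar\alpha}. \tag{C.1}$$
The last step uses $L\le R^2\ell$.

By (B.2), the ratio of $f$ to its value at $\xi=0$ is bounded, together with its reciprocal, by the integrable variable $\prod_eC(1+|z_e|)$. With (3.2) and (C.1), this shows that $W$ is bounded and continuous on $[0,1]\times\mathbb C_+^{2K}$, and smooth in $w$. Also $W(0,w)=0$.

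Set $C_2=2C_1+4$ and $C_3=5+3C_2+C_1$, and define
$$P(v)=C_2\Big[\mathcal B(v^*)+\sum_\alpha\mathcal B^*_\alpha(v_\alpha-v^*_\alpha)-\mathcal B(v)\Big].$$
By concavity, $P\ge0$. Because of the terms $\log v_\alpha$, it tends to infinity if some $v_\alpha$ tends to $0$ or $\infty$. We claim that
$$W(t,w)\le P(v)+C_3\Omega t. \tag{C.2}$$

Suppose not. Then, for every small $\epsilon>0$, the function
$$W-P-C_3\Omega t-\epsilon\sum_\alpha\log|w_\alpha+i|$$
attains a positive maximum, necessarily at some $t>0$. We work at this point. Below, $O(\epsilon)$ denotes terms bounded by $\epsilon$ times a constant that may depend on the model and on $\eta$, but not on $\epsilon$.

*First-order condition.* Applying $2\partial/\partial w_\alpha$ gives
$$-a\big(\langle q_\alpha\rangle-m_\alpha\big)=iC_2(\mathcal B_\alpha-\mathcal B^*_\alpha)+O(\epsilon). \tag{C.3}$$
In particular, $\mathcal B_\alpha$ stays bounded as $\epsilon\to0$. Put
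$$\varrho_\alpha=\Im\big(\langle q_\alpha\rangle+m_\alpha\big)\in[0,2v^*_{\bar\alpha}],\qquad \mathcal J=\sum_\alpha\mathcal B_\alpha\varrho_{\bar\alpha}.$$
Both summands of $\varrho_\alpha$ are non-negative, so $\varrho_\alpha\ge|\Im(\langle q_\alpha\rangle-m_\alpha)|$. Since $|\Re(1/a)|\ge1/(2L)$, (C.3) implies
$$\mathcal B_\alpha\le\mathcal B^*_\alpha+2L\varrho_\alpha/C_2+O(\epsilon). \tag{C.4}$$

We also have the identity
$$\sum_r\big(\langle q_r\rangle\langle q_{\bar r}\rangle-m_rm_{\bar r}\big)=\frac12\sum_\alpha\big(\langle q_\alpha\rangle-m_\alpha\big)\big(\langle q_{\bar\alpha}\rangle+m_{\bar\alpha}\big).$$
Together with (C.3) and (4.3), it gives
$$-\Re\Big[a\sum_r\big(\langle q_r\rangle\langle q_{\bar r}\rangle-m_rm_{\bar r}\big)\Big]=-\frac{C_2}2\sum_\alpha(\mathcal B_\alpha-\mathcal B_\alpha^*)\varrho_{\bar\alpha}+O(\epsilon)\le-\frac{C_2}2\mathcal J+C_2\Omega+O(\epsilon). \tag{C.5}$$

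*Second-order condition.* The functions $\log f$, $\Re(a\Psi_t)$ and $\log|w_\alpha+i|$ are harmonic in $w_\alpha$. The Laplacian of $W$ in $w_\alpha$ is therefore $|a|^2\langle|q_\alpha-\langle q_\alpha\rangle|^2\rangle$. At the maximum it is at most $\partial^2_{v_\alpha}P$, which is at most $2C_2\mathcal B_\alpha^2/L$ by (4.3).

Use Cauchy–Schwarz and $|a|\ge1$, and then apply (C.4) twice:
$$\begin{aligned}|a|\sum_r\big|\langle q_rq_{\bar r}\rangle-\langle q_r\rangle\langle q_{\bar r}\rangle\big|&\le\frac{C_2}L\sum_\alpha\mathcal B_\alpha\mathcal B_{\bar\alpha}\\&\le2\mathcal J+2\sum_\alpha\varrho_\alpha\mathcal B^*_{\bar\alpha}+\frac{C_2}L\sum_\alpha\mathcal B^*_\alpha\mathcal B^*_{\bar\alpha}+O(\epsilon)\\&\le2\mathcal J+(4+2C_2)\Omega+O(\epsilon).\end{aligned} \tag{C.6}$$
The last line follows from (C.1) and (4.3).

*Time derivative.* Combining Theorem 4.2, (3.2), (C.5) and (C.6), we get
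$$\partial_tW\le(C_1+2-C_2/2)\mathcal J+(4+3C_2+C_1)\Omega+O(\epsilon)=(C_3-1)\Omega+O(\epsilon).$$
At the maximum, however, the left derivative of $W$ is at least $C_3\Omega$. This is a contradiction for small $\epsilon$, and (C.2) follows.

For $\eta\le v\le3\eta$ we have $v\le v^*$, so $P(v)\le C_2[\mathcal B(R\eta)-\mathcal B(\eta)]$. Integrating (4.3) along the ray through $\eta$ bounds this by $C_2\Omega L$. Thus $W(1,w)\lesssim p\ell L^2$ for each of the four values of $a$. Since $e^{|\Im x|}\le\sum_ae^{\Re(ax)}$ for every $x\in\mathbb C$, the theorem follows. ∎

## Appendix D. Proof of the lower bound

In this appendix the innovations are i.i.d. copies of $z$, and auxiliary notation is local. For $m\le k$, let $Z$ be an $m\times k$ matrix of such entries, and let $F_{m/k}^{\rm MP}$ be the Marčenko–Pastur law with ratio $m/k$. Put
$$\delta(m,k)=\|\mathbb EF^{ZZ^*/k}-F^{\rm MP}_{m/k}\|_\infty,\qquad \ell(m,k)=\mathbb E\min\{|z|^4/m,\ \sqrt{k/m}\,|z|^2\}.$$

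**Lemma D.1.** *If $\ell(m,k)\le1$, then $\ell(m,k)\lesssim\delta(m,k)+1/m$.*

*Proof.* Let $M\ge2$ be an absolute constant, to be fixed at the end. Until then, implied constants do not depend on it. Let $\mathbf x^*$ be the first row of $Z$, and put
$$y=m/k,\qquad \eta=M\sqrt y,\qquad z_0=1+i\eta,\qquad \zeta_j=\frac{|\mathbf x_j|^2-1}{k\eta},\qquad \theta=k\,\mathbb E\Upsilon(\zeta_1).$$
Since $\ell(m,k)=k\,\mathbb E\Upsilon(|z|^2/\sqrt{mk})$ and $k\eta=M\sqrt{mk}$, we have
$$\ell(m,k)\le4M^2\theta+4/m,\qquad \theta\le2/M. \tag{D.1}$$

*Step 1: the Schur complement.* Let $Z_1$ consist of the remaining rows of $Z$. Put
$$Q=(ZZ^*/k-z_0)^{-1},\qquad Q_1=(Z_1Z_1^*/k-z_0)^{-1},\qquad \Pi=Z_1^*Q_1Z_1/k.$$
Then $\eta Q_{11}=1/(\Delta_0+\Delta_1-\omega)$, where
$$\Delta_0=\sum_j\zeta_j,\qquad \Delta_1=-\frac{\mathbf x^*\Pi\mathbf x-\mathbb E\operatorname{tr}\Pi}{k\eta},\qquad \omega=i+\frac{\mathbb E\operatorname{tr}\Pi}{k\eta}.$$
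Both $\Delta_0$ and $\Delta_1$ are centered.

The matrix $\Pi$ is normal. Its non-zero eigenvalues are $\lambda/(\lambda-z_0)$, with $\lambda$ an eigenvalue of $Z_1Z_1^*/k$. Writing $\|\cdot\|_*$ for the nuclear norm, we get
$$\|\Pi\|\le\frac{|z_0|}\eta\le\frac2{\sqrt y},\qquad \mathbb E\|\Pi\|_*\le\frac m\eta\le\frac kM,\qquad \mathbb E\|\Pi\|_F^2\le\frac{2k}M,\qquad |\omega-i|\le\frac1{M^2}.$$

We bound three contributions to $\Delta_1$.

- The off-diagonal part of $\mathbf x^*\Pi\mathbf x$ has second moment at most $4k/M$.
- We have $\operatorname{tr}\Pi=m-1+z_0\operatorname{tr}Q_1$. Deleting a row changes the trace of the resolvent by at most $1/\eta$, so the Efron–Stein inequality gives $\operatorname{Var}\operatorname{tr}\Pi\lesssim k$.
- By R4, applied conditionally on $\Pi$, we have $\mathbb E\Upsilon(\sum_j\Pi_{jj}\zeta_j)\lesssim\theta/M$.

Consequently,
$$\mathbb E\Upsilon(\Delta_0)\lesssim\theta,\qquad \mathbb E\Upsilon(\Delta_1)\lesssim\theta/M+1/m. \tag{D.2}$$

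*Step 2: use of the Kolmogorov distance.* Write $\delta=\delta(m,k)$. The Stieltjes transform $s$ of $F_y^{\rm MP}$ at $z_0$ satisfies
$$\frac1{\eta s}=-i-\frac{y(1+z_0s)}\eta.$$
Integration by parts gives $\eta|\mathbb EQ_{11}-s|\le\pi\delta$. Using $|\operatorname{tr}Q-\operatorname{tr}Q_1|\le1/\eta$ and $y|z_0|/\eta^2\le1$, we obtain $|\omega+1/(\eta s)|\lesssim\delta+1/m$.

Let
$$\chi_\omega(x)=\frac{x^2}{x-\omega}=x+\omega+\frac{\omega^2}{x-\omega}.$$
Since $|\eta s|\le1$, it follows that
$$|\mathbb E\chi_\omega(\Delta_0+\Delta_1)|=|\omega+\omega^2\eta\,\mathbb EQ_{11}|\lesssim\delta+1/m.$$

Both $\Delta_0$ and $\Delta_0+\Delta_1$ lie in the half-plane $\Im x\le1/4$, because $\Im(1/Q_{11})\le-\eta$. In this half-plane, $|\chi_\omega'(x)|\lesssim\min\{1,|x|\}$ and $|\chi_\omega(x)-\chi_i(x)|\lesssim M^{-2}\Upsilon(x)$. Hence
$$|\chi_\omega(\Delta_0+\Delta_1)-\chi_i(\Delta_0)|\lesssim M^{-1/2}\Upsilon(\Delta_0)+M^{1/2}\Upsilon(\Delta_1).$$
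By (D.2),
$$|\mathbb E\chi_i(\Delta_0)|\lesssim\delta+M^{1/2}/m+M^{-1/2}\theta. \tag{D.3}$$

*Step 3: the main term.* For a centered real variable $Y$,
$$\mathbb E\chi_i(Y)=i\int_0^\infty e^{-u}\big(1-\mathbb Ee^{-iuY}\big)\,du.$$
The function $\varphi(u)=\mathbb Ee^{-iu\zeta_1}$ satisfies
$$|1-\varphi|\le2(u+u^2)\theta/k,\qquad |1-\varphi^k-k(1-\varphi)|\le k^2|1-\varphi|^2.$$
Therefore $|\mathbb E\chi_i(\Delta_0)-k\,\mathbb E\chi_i(\zeta_1)|\lesssim\theta^2\lesssim\theta/M$.

Now $\zeta_1\ge-1/2$, and for $x\ge-1/2$,
$$\Re\chi_i(x)+\Im\chi_i(x)=\frac{x^2(1+x)}{1+x^2}\ge\frac14\Upsilon(x).$$
So $k|\mathbb E\chi_i(\zeta_1)|\ge\theta/8$. For $M$ large, (D.3) gives $\theta\lesssim\delta+1/m$, and (D.1) finishes the proof. ∎

*Proof of Theorem 4.1, part 2.* Let $\mathcal D$ be the supremum of $\|\mathbb EF^{S_n}-F_n\|_\infty$ over diagonal scaling matrices.

Suppose $K'\le K$, $K'm\le p$ and $K'k\le n$. For $r\le K'$, let $A_r$ be the projection on the $r$th group of $m$ coordinates, and let $B_r$ be $n/k$ times the projection on the $r$th group of $k$ coordinates. Set the other scaling matrices to zero. Then $S_n$ consists of $K'$ diagonal blocks distributed as $ZZ^*/k$, and a zero block. The system (3.1) decouples into Marčenko–Pastur equations. Hence
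$$\mathcal D\ge\frac{K'm}p\,\delta(m,k). \tag{D.4}$$

Let $\pi_0=1-F_1^{\rm MP}(3)>0$. If $\mathbb P(|z|^2>3)\le\pi_0/2$, then $\delta(1,1)\ge\pi_0/2$. Otherwise $\delta(1,2)\ge\pi_0^2/4$, since $F^{\rm MP}_{1/2}$ is supported in $[0,3)$. Taking $K'=\min\{K,p,\lfloor n/2\rfloor\}$ in (D.4) gives
$$\mathcal D\gtrsim\min\{1,K/p\}. \tag{D.5}$$
This settles the case $K\ge p$.

If $K<p$, take $K'=K$ and $m=\lfloor p/K\rfloor$, so that $Km/p\ge1/2$. We have
$$\ell(m,m)\le1,\qquad \ell(m,k+1)\le2\ell(m,k),\qquad \ell(m,\lfloor n/K\rfloor)\ge\ell/2.$$
So some $k$ with $m\le k\le n/K$ satisfies $\frac12\min\{1,\ell\}\le\ell(m,k)\le1$. Lemma D.1, (D.4) and (D.5) now give
$$\min\{1,\ell\}\lesssim\delta(m,k)+1/m\lesssim\mathcal D.\qquad∎$$
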